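# Sharp regret thresholds for distributed interval optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $n$ agents that hold interval functions $[L_i,R_i]$ on $\mathbb R^p$, where each true local cost is an unknown convex combination of the two endpoints. We determine how close an efficient algorithm can come to the least worst-case regret. If the endpoints are $1$-strongly convex with $\kappa$-Lipschitz gradients, a known primal-dual algorithm, run with weight $1/2$, converges linearly to a Pareto solution whose regret is within an explicit factor $\rho(\kappa)<2$ of the minimum. This factor is optimal for every fixed $\kappa>1$. Any smaller constant factor requires $2^{\Omega(\min\{n,p\})}$ bits of communication. It also cannot be attained in quasi-polynomial time by a centralized algorithm, unless NP has randomized quasi-polynomial algorithms. For convex quadratic costs that are bounded below, the factor is at most $(3+2\sqrt2)/4$ regardless of conditioning. This constant is optimal in polynomial time if planted noisy 3-XOR is hard.

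**Keywords:** distributed interval optimization; Pareto solution; minimax regret; primal-dual algorithm; communication complexity

## 1. Introduction

Interval functions describe costs that are known only up to lower and upper bounds [1, 2]. Wang, Zeng, Zhao and Hong [3] studied the minimization of their sum over a network. Wang, Wang, Song and Hu [4] then proposed a primal-dual algorithm and investigated its linear convergence. Their agents agree on a weight for the two endpoints and converge to the corresponding Pareto solution.

Pareto optimality does not say how good this decision is for the costs that actually occur. The algorithm uses one weight for all agents, whereas one agent's cost may lie at its lower endpoint and another's at its upper endpoint. It is therefore natural to ask how much the Pareto solution can lose, and whether more communication or computation would reduce the loss.

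The standard measure of such a loss is the worst-case regret [5]. Minimizing it is strongly NP-hard for linear programs [6]. Solving the midpoint problem gives a $2$-approximation, as shown by Kasperski and Zieliński [7] and generalized by Conde [8]. For linear programs, the recent paper [9] excludes ratios below about $1.028$ under the Unique Games Conjecture. We know of no matching bounds for the smooth strongly convex costs used in distributed optimization, or for quadratic costs.

We consider the problem

$$\min_{s\in\mathbb R^p}\ \max_{z\in[0,1]^n}\Big[F(s,z)-\min_yF(y,z)\Big],\qquad F(s,z)=\frac1n\sum_{i=1}^n\big[z_iL_i(s)+(1-z_i)R_i(s)\big].$$

For $1$-strongly convex endpoints with $\kappa$-Lipschitz gradients, its approximability is governed by

$$\rho(\kappa)=\begin{cases}\Big(\dfrac{4\kappa}{3\kappa+1}\Big)^2,&1\le\kappa\le4+\sqrt{17},\\[3mm] 2-\dfrac{4}{3+\sqrt{1+8\kappa}},&\kappa\ge4+\sqrt{17}.\end{cases}\tag{1.1}$$

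Our contributions are the following.

(a) With weight $1/2$ and a small step-size, the algorithm of [4] converges linearly to a Pareto solution whose regret is at most $\rho(\kappa)$ times the minimum (Theorem 1).

(b) For fixed $\kappa>1$, polynomially many bits attain this ratio up to a small additive error. Every smaller constant ratio needs $2^{\Omega(\min\{n,p\})}$ bits, even with broadcast, randomness and unlimited local computation (Theorem 2). This bound is unconditional.

(c) The threshold for centralized polynomial time is also $\rho(\kappa)$, unless NP has randomized quasi-polynomial algorithms (Theorem 3).

(d) For convex quadratic costs that are bounded below and arbitrarily conditioned, the polynomial-time threshold is $(3+2\sqrt2)/4$. Here the lower bound assumes the hardness of planted noisy 3-XOR (Theorem 4).

The lower bounds use several earlier ideas. Hiding a spike in a convex body is familiar from the approximation of radii [10]. Reductions from multiparty disjointness over an exponential universe appear in [11]. The construction for (c) combines Sherali–Adams relaxations [12], multilinear extensions with self-correction [13], conditioning as in [14], and list pruning as in [15].

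Section 2 collects preliminaries, and Section 3 presents the model and the algorithm. Section 4 proves the thresholds. Section 5 gives an example, and Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The segment from $0$ to $u$ is $[0,u]$. Sums of sets are Minkowski sums, and $f^*$ is the convex conjugate of $f$.

## 2. Preliminaries

### 2.1. Graph theory

The primal-dual algorithm runs on a graph with weight matrix $\mathcal A=(a_{ij})$ and Laplacian $\mathcal P=I-\mathcal A$.

**Assumption 1.** *The graph is undirected and connected. The matrix $\mathcal A$ is symmetric and stochastic, and it is positive exactly on the edges and the diagonal.*

The lower bounds do not use this assumption.

### 2.2. Convex analysis

Let $\mathcal F_\kappa$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient. If $f\in\mathcal F_\kappa$ has minimizer $s_f$, then

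$$\max\Big\{\frac{\|\nabla f(s)\|^2}{2\kappa},\frac{\|s-s_f\|^2}2\Big\}\le f(s)-f(s_f)\le\frac{\|\nabla f(s)\|^2}{2}.\tag{2.1}$$

In particular, $\sqrt{f-f(s_f)}$ is $\sqrt{\kappa/2}$-Lipschitz.

For $\beta>1$ and a compact convex set $K$, the function

$$C_K(s)=\tfrac12\|s\|^2+\tfrac{\beta-1}2\operatorname{dist}^2(s,K)$$

belongs to $\mathcal F_\beta$. Writing the distance as a minimum over $y\in K$ and maximizing over $s$ first gives

$$C_K^*(v)=\frac{\|v\|^2}{2\beta}+\gamma\max_{y\in K}\Big(\langle v,y\rangle-\frac{\|y\|^2}2\Big),\qquad\gamma=1-\frac1\beta.\tag{2.2}$$

### 2.3. Communication and computation

In a *protocol*, each agent knows its own input completely and writes bits on a common blackboard. Local computation is free, and agent 1 produces the output. The cost is the worst-case number of bits written. Randomized protocols and algorithms must succeed with probability at least $2/3$. A lower bound in this model holds on every network.

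**Lemma 1.** [16, 17] *Let $J\ge2$ players hold subsets of an $N$-element set. They are promised that the subsets are pairwise disjoint, or that all of them share one element and are otherwise pairwise disjoint. Every randomized protocol that distinguishes these cases costs $\Omega(N/J)$ bits.*

Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. Let RQP be the corresponding class of randomized algorithms with one-sided error.

**Lemma 2.** [18] *If a randomized quasi-polynomial algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\mathrm{NP}\subseteq\mathrm{RQP}$.*

Only Theorem 4(b) uses the next hypothesis, a recovery form of the usual hardness conjecture for sparse noisy parities [19, 20]. Draw $x\in\{\pm1\}^p$ uniformly, and then draw $Dp$ independent equations $(i,j,k,y)$. In each equation, $i,j,k$ are independent uniform indices, and $y$ is $x_ix_jx_k$ with its sign flipped with probability $\eta$.

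**Hypothesis 1.** *For all constants $\eta\in(0,1/2)$, $D\in\mathbb N$ and $c>0$, no randomized polynomial-time algorithm, given the equations, finds $s\ne0$ with $\langle x,s\rangle\ge c\|x\|\|s\|$ with probability at least $1/2$ for all large $p$.*

## 3. Optimization model and algorithm

### 3.1. Optimization model

Agent $i$ holds $G_i=[L_i,R_i]$, where $L_i\le R_i$ on $\mathbb R^p$. Define

$$f_i(s,z_i)=z_iL_i(s)+(1-z_i)R_i(s),\qquad F(s,z)=\frac1n\sum_{i=1}^nf_i(s,z_i).$$

We call $z\in[0,1]^n$ a *scenario*. For costs $[\underline w_i,\overline w_i]\,g_i(s)$ with $g_i\ge0$, as in the simulation of [4], the scenarios are exactly the possible choices of the coefficients.

**Assumption 2.** *All $L_i$ and $R_i$ belong to $\mathcal F_\kappa$.*

Under this assumption $F(\cdot,z)$ has a unique minimizer $s(z)$. For $\bar z\in(0,1)$, the point $s(\bar z\mathbf 1)$ is a Pareto solution: no point improves one of $\sum_iL_i$ and $\sum_iR_i$ without worsening the other. We write $s^\circ=s(\frac12\mathbf 1)$.

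**Definition 1.** *The regret and the minimax regret are*

$$\operatorname{Reg}(s)=\max_{z\in[0,1]^n}\big[F(s,z)-\min F(\cdot,z)\big],\qquad \mathrm{OPT}=\inf_s\operatorname{Reg}(s).$$

*A point $s$ is an $(\alpha,\varepsilon)$-solution if $\operatorname{Reg}(s)\le\alpha\,\mathrm{OPT}+\varepsilon$.*

Under Assumption 2, $\sqrt{\operatorname{Reg}}$ is $\sqrt{\kappa/2}$-Lipschitz by (2.1). Now put

$$A_\kappa(\xi)=\frac1{2\kappa}+2\xi,\qquad B_\kappa(\xi)=\frac1{2\kappa}+\xi+\frac{\xi^2}2 .$$

The derivative of $A_\kappa/B_\kappa$ has the sign of $1-\xi-2\kappa\xi^2$. Its positive zero is $(\sqrt{1+8\kappa}-1)/(4\kappa)$, which is at most $(1-1/\kappa)/4$ exactly when $\kappa\ge4+\sqrt{17}$. Substitution shows that (1.1) is equivalent to

$$\rho(\kappa)=\max_{0\le\xi\le(1-1/\kappa)/4}\frac{A_\kappa(\xi)}{B_\kappa(\xi)}.\tag{3.1}$$

**Lemma 3.** *Under Assumption 2, $\operatorname{Reg}(s^\circ)\le\rho(\kappa)\,\mathrm{OPT}$.*

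*Proof.* As in [7, 8], we pair a worst scenario $z$ for $s^\circ$ with its reflection. Let

$$f=F(\cdot,z)-\min F(\cdot,z),\qquad g=F(\cdot,\mathbf 1-z)-\min F(\cdot,\mathbf 1-z).$$

Since $s^\circ$ minimizes $f+g$, we have $v:=\nabla f(s^\circ)=-\nabla g(s^\circ)$. By (2.1), $f(s^\circ)=\|v\|^2A_\kappa(\xi)$ for some $\xi$ in the range of (3.1), and $g(s^\circ)\ge\|v\|^2/(2\kappa)$. For any $s=s^\circ+e$, strong convexity gives

$$\begin{aligned}\operatorname{Reg}(s)&\ge\tfrac{1+\xi}2f(s)+\tfrac{1-\xi}2g(s)\\&\ge\|v\|^2\Big(\frac1{2\kappa}+\xi+\xi^2\Big)+\xi\langle v,e\rangle+\frac{\|e\|^2}2\ \ge\ \|v\|^2B_\kappa(\xi).\end{aligned}$$

Since $\operatorname{Reg}(s^\circ)=f(s^\circ)$, the claim follows from (3.1). ∎

### 3.2. Algorithm

The algorithm of [4] is

$$\begin{aligned}s_i^{k+1}&=s_i^k-h\Big(\nabla_sf_i(s_i^k,z_i^k)+\sum_ja_{ij}(s_i^k-s_j^k)+\sum_ja_{ij}(t_i^k-t_j^k)\Big),\\ z_i^{k+1}&=\sum_ja_{ij}z_j^k,\qquad t_i^{k+1}=t_i^k+h\sum_ja_{ij}(s_i^k-s_j^k).\end{aligned}\tag{3.2}$$

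Let $\bar z$ be the average of the initial weights $z_i^0\in(0,1)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<h\le1/(16(\kappa+2)^2)$. Then every $s_i^k$ converges linearly to $s(\bar z\mathbf 1)$. Moreover, there are $C>0$ and $\theta\in(0,1)$ such that*

$$\operatorname{Reg}(s_i^k)\le\big(1+\kappa|2\bar z-1|\big)^2\rho(\kappa)\,\mathrm{OPT}+C\theta^k .$$

The choice $z_i^0=1/2$ gives the ratio $\rho(\kappa)$. Independent uniform initial weights give the same ratio in the limit $n\to\infty$.

Linear convergence of such iterations with fixed weights is known [21]. We give a direct proof in the Appendix, because the criterion (4.1) of [4] cannot be used here: its left side vanishes whenever only the dual variable is displaced.

## 4. Main results

We now show that the ratio $\rho(\kappa)$ cannot be improved efficiently. Throughout Sections 4.1–4.3, $\kappa>1$ is fixed. Implicit constants may depend on $\kappa$ and on the ratio $\alpha$.

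### 4.1. A family of hard instances

Let $1\le\alpha<\rho(\kappa)$. By (3.1) and continuity, there are rational numbers $\beta\in(1,\kappa)$ and $\ell\in(0,1]$ such that

$$\xi=\frac{\gamma(2\ell-\ell^2)}4\qquad\text{satisfies}\qquad\Delta:=\frac{A_\beta(\xi)-\alpha B_\beta(\xi)}4>0 ,$$

where $\gamma=1-1/\beta$. Fix rational numbers $\tau,\delta\in(0,\Delta/4]$ with $(1+\tau)\beta\le\kappa$.

Let $m=\min\{p,\lfloor n/2\rfloor\}$, and view $Q=[-m^{-1/2},m^{-1/2}]^m$ as a subset of $\mathbb R^p$. Its vertices are unit vectors. Put $b_{2j-1}=-b_{2j}=ne_j/\sqrt m$ for $j\le m$, and $b_i=0$ for $i>2m$. Given compact convex sets $K_i\subseteq\mathbb B$ that contain $0$, define

$$G_i(s)=[1,1+\tau]\cdot\Big(\frac12\Big\|s-\frac{b_i}\tau\Big\|^2+\frac{\beta-1}2\operatorname{dist}^2(s,\ell K_i)\Big).\tag{4.1}$$

These instances satisfy Assumption 2, and their endpoint gradients at $0$ have norm $O(n)$. Their only Pareto solution is $0$. The next lemma shows that a point of appreciably smaller regret reveals a direction shared by all the sets $K_i$.

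**Lemma 4.** *Suppose that a vertex $u$ of $Q$ satisfies*

$$[0,u]\subseteq K_i\ \text{ for all }i,\qquad \bar K:=\frac1n\sum_iK_i\subseteq[0,u]+\delta\mathbb B.\tag{4.2}$$

*Then every $(\alpha,\Delta)$-solution $s$ of (4.1) satisfies*

$$\langle u,s\rangle\ge\tfrac12\|s\|^2+\Delta.\tag{4.3}$$

*Proof.* Since $\sum_ib_i=0$, we have $F(s,z)=\Phi_z(s)-\langle v,s\rangle$ up to a term independent of $s$, where

$$\Phi_z=\frac1n\sum_i\big(1+\tau(1-z_i)\big)C_{\ell K_i},\qquad v=\frac1n\sum_i(1-z_i)b_i .$$

As $z$ varies, $v$ ranges over all of $Q$. The regret of $s$ in scenario $z$ is $\Phi_z(s)-\langle v,s\rangle+\Phi_z^*(v)$. Convexity of the squared norm and (4.2) give

$$C_{\ell\bar K}\le\Phi_z\le(1+\tau)C_{[0,\ell u]}.\tag{4.4}$$

We first bound OPT. The function $\psi(a)=\gamma\max_{0\le r\le\ell}(ra-r^2/2)$ is convex, with $\psi(-1)=0$ and $\psi(1)=2\xi$. Hence $\psi(a)\le\xi(1+a)$ on $[-1,1]$. For $v\in Q$, the function maximized in (2.2) is $2$-Lipschitz on $\mathbb B$. Therefore (4.2) and (4.4) give

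$$\Phi_z^*(v)\le\frac1{2\beta}+\xi\big(1+\langle u,v\rangle\big)+2\delta .$$

Since $\xi\le\ell$, we also have $\Phi_z(\xi u)\le(1+\tau)\xi^2/2$. The terms containing $\langle u,v\rangle$ cancel in the regret of $\xi u$, so

$$\mathrm{OPT}\le\operatorname{Reg}(\xi u)\le B_\beta(\xi)+\tau+2\delta.\tag{4.5}$$

Next take a scenario with $v=u$. By (2.2), $C_{[0,\ell u]}^*(u)=A_\beta(\xi)$. The supremum defining this conjugate is attained at $y=(1/\beta+\gamma\ell)u$, and $C_{[0,\ell u]}(y)\le\langle u,y\rangle\le1$. Testing $\Phi_z^*(u)$ at $y$ and using (4.4) gives $\Phi_z^*(u)\ge A_\beta(\xi)-\tau$. Thus

$$\operatorname{Reg}(s)\ge\tfrac12\|s\|^2-\langle u,s\rangle+A_\beta(\xi)-\tau.\tag{4.6}$$

Since $\alpha<2$, (4.5) and (4.6) imply that an $(\alpha,\Delta)$-solution has $\langle u,s\rangle-\frac12\|s\|^2\ge3\Delta-3\tau-4\delta\ge\Delta$. ∎

### 4.2. The communication threshold

**Theorem 2.** *Consider instances that satisfy Assumption 2 and whose endpoint gradients at $0$ have norm at most $M$, where $M\ge2$. Let $0<\varepsilon\le1$.*

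*(a) A deterministic protocol finds a $(\rho(\kappa),\varepsilon)$-solution with $O(np\log^2(pM/\varepsilon))$ bits.*

*(b) For $1\le\alpha<\rho(\kappa)$, there are constants $c,\Delta>0$ such that every randomized protocol finding an $(\alpha,\Delta)$-solution needs at least $2^{c\min\{n,p\}}$ bits once $\min\{n,p\}$ is large. This holds already for some $M=O(n)$.*

*(c) For every $\alpha>1$, a deterministic protocol finds an $(\alpha,\varepsilon)$-solution with $2^{O(p)}n\log^2(M/\varepsilon)$ bits.*

In particular, for $n=p$ and $M,\Delta$ as in (b), every ratio strictly between $1$ and $\rho(\kappa)$ costs $2^{\Theta(p)}$ bits.

*Proof.* (a) Run gradient descent on $F(\cdot,\frac12\mathbf 1)$ from $0$ with step $1/\lceil\kappa\rceil$. Each agent posts its gradient with Euclidean error at most $\zeta\le1$. The exact step contracts by the factor $1-1/\lceil\kappa\rceil$, and $\|s^\circ\|\le M$. After $O(\log(M/\zeta))$ steps, the iterate is therefore within $2\zeta$ of $s^\circ$. Each posted coordinate takes $O(\log(pM/\zeta))$ bits.

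We have $\mathrm{OPT}\le\operatorname{Reg}(0)\le M^2/2$. By Lemma 3 and the Lipschitz continuity of $\sqrt{\operatorname{Reg}}$, it suffices to take $\zeta$ to be a small multiple of $\varepsilon/M$.

(b) Put $\eta=\delta^2/2\le\Delta$ and $J=\lceil4/\delta^2\rceil$. Let $U$ be a maximal set of vertices of $Q$ whose pairwise inner products are at most $\eta$. By Hoeffding's inequality, each vertex has inner product greater than $\eta$ with at most a fraction $e^{-\eta^2m/2}$ of the vertices. Hence $|U|\ge e^{\eta^2m/2}$.

Take an instance $S_1,\dots,S_J\subseteq U$ of the problem in Lemma 1. Divide the agents into $J$ nonempty groups, with relative sizes $\pi_j\le2/J$ and with agent 1 in group 1. Player $j$ simulates group $j$ in (4.1), using $K_i=\operatorname{conv}(\{0\}\cup S_j)$.

Suppose that the sets share an element $u$. Every point of $\bar K$ then has the form $ru+\sum_j\pi_jy_j$, where $r\in[0,1]$ and $y_j\in\operatorname{conv}(\{0\}\cup(S_j\setminus\{u\}))$. The sets $S_j\setminus\{u\}$ are disjoint, so $\langle y_j,y_{j'}\rangle\le\eta$ for $j\ne j'$. Consequently

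$$\Big\|\sum_j\pi_jy_j\Big\|^2\le\frac2J+\eta\le\delta^2 .$$

Thus (4.2) holds, and with probability at least $2/3$ the output $s$ satisfies (4.3).

For any $s$, let $\Lambda$ be the set of elements of $U$ that satisfy (4.3). If $\Lambda$ is nonempty, its mean $\bar u$ satisfies

$$2\Delta\le2\langle\bar u,s\rangle-\|s\|^2\le\|\bar u\|^2\le\frac1{|\Lambda|}+\eta .$$

Hence $|\Lambda|\le1/\Delta$. Player 1 posts $\Lambda\cap S_1$ with $O(m)$ bits, and player 2 reports whether this set meets $S_2$.

This detects a common element with probability at least $2/3$, and it never errs on disjoint sets. By Lemma 1, the original protocol costs at least $\Omega(e^{\eta^2m/2}/J)-O(m)$ bits.

Part (c) is proved in the Appendix. ∎

### 4.3. The computational threshold

The sets above have exponentially long descriptions. We next show that the threshold persists when one machine receives the whole input and its running time is measured against the input length.

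Call an instance *explicit* if each endpoint is a nonnegative rational combination of squared distances to polytopes. Each polytope is given as a rational linear image of the solution set of a rational system of linear inequalities.

**Theorem 3.** *For explicit instances satisfying Assumption 2, a $(\rho(\kappa),\varepsilon)$-solution can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. For $1\le\alpha<\rho(\kappa)$, there is $\Delta>0$ such that no randomized quasi-polynomial algorithm computes an $(\alpha,\Delta)$-solution, unless $\mathrm{NP}\subseteq\mathrm{RQP}$.*

The proof needs a polytope that lies close to a single segment whose direction is hard to find. The following lemma, proved in the Appendix, provides one.

**Lemma 5.** *Fix $\delta\in(0,1)$. Given a CNF formula $\varphi$ with $N$ variables and at most three literals per clause, one can construct in quasi-polynomial time a description of a polytope $K_\varphi\subseteq\mathbb B\subset\mathbb R^{m_0}$ containing $0$. The dimension $m_0$ is a power of $4$ that depends only on $N$ and $\delta$. Moreover:*

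*(a) If $\varphi$ is unsatisfiable, then $K_\varphi\subseteq\delta\mathbb B$.*

*(b) If $\varphi$ is uniquely satisfiable, then $[0,u]\subseteq K_\varphi\subseteq[0,u]+\delta\mathbb B$ for some $u\in\{\pm m_0^{-1/2}\}^{m_0}$.*

*Proof of Theorem 3.* Gradients of explicit endpoints can be computed in polynomial time by convex quadratic programming [22]. The method of Theorem 2(a) then gives the first claim.

For the second claim, use the constants of Section 4.1 and suppose that such an algorithm exists. Let $J>1/\Delta$ be a power of $4$. Let $w_1,\dots,w_J\in\{\pm J^{-1/2}\}^J$ be the orthonormal rows of a normalized Hadamard matrix. Given formulas $\varphi_1,\dots,\varphi_J$ on the same variables, put

$$K=\operatorname{conv}\bigcup_{j=1}^J\big(K_{\varphi_j}\otimes w_j\big).$$

Homogenizing the $J$ linear systems gives a description of $K$ of quasi-polynomial size. Form (4.1) with $p=m=Jm_0$, $n=2m$ and all $K_i=K$. This instance is explicit, since $\sqrt m$ is an integer.

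For an output $s$, let $s^{(j)}$ be its projection onto $\mathbb R^{m_0}\otimes w_j$. *Mark* the index $j$ if $\|s^{(j)}\|\ge\frac12\|s\|^2+\Delta$. A marked index satisfies $\|s^{(j)}\|^2\ge2\Delta\|s\|^2>0$. The subspaces are orthogonal, so at most $1/(2\Delta)<J/2$ indices are marked. Run the algorithm $O(\log N)$ times and *discard* an index that is marked in fewer than half of the runs. Such an index always exists.

Suppose that $\varphi_j$ is uniquely satisfiable and the other formulas are unsatisfiable. By Lemma 5, condition (4.2) holds for a vertex of $Q$ lying in $\mathbb R^{m_0}\otimes w_j$. By Lemma 4, each run marks $j$ with probability at least $2/3$. Hence $j$ is discarded with probability at most $N^{-2}$.

Now let $\varphi$ be uniquely satisfiable. We maintain a list of fewer than $J$ distinct assignments to its first $i$ variables, starting with the empty assignment. To pass from $i$ to $i+1$, extend every entry in both ways. While at least $J$ entries remain, choose $J$ of them, append each to $\varphi$ as unit clauses, and discard one by the procedure above.

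If the correct prefix is among the chosen entries, its formula is the only satisfiable one, and it survives with probability at least $1-N^{-2}$. Otherwise it is unaffected. There are at most $JN$ discards, so the final list contains the satisfying assignment with high probability. The total time is quasi-polynomial, and Lemma 2 applies. ∎

### 4.4. Quadratic endpoints

Quadratic endpoints can be transmitted coefficient by coefficient, so the relevant obstacle is computation. Their threshold is a different constant, and Assumption 2 is not needed. Put $\rho_Q=(3+2\sqrt2)/4$.

**Theorem 4.** *Let all endpoints be convex quadratic polynomials, and let every $F(\cdot,z)$ be bounded below.*

*(a) Every minimizer $s^\circ$ of $F(\cdot,\frac12\mathbf 1)$ satisfies $\operatorname{Reg}(s^\circ)\le\rho_Q\,\mathrm{OPT}$.*

*(b) Under Hypothesis 1, for each $1\le\alpha<\rho_Q$ there is $\Delta>0$ such that no randomized polynomial-time algorithm computes an $(\alpha,\Delta)$-solution of every such instance with rational data.*

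*Proof.* (a) Define $f,g,v$ as in Lemma 3. We may assume that $A=f(s^\circ)>0$. For $s=s^\circ+e$, put $r=-\langle v,e\rangle/(2A)$. The quadratic $\lambda\mapsto f(s^\circ+\lambda e)$ is nonnegative, so its leading coefficient is at least $Ar^2$. Hence $f(s)\ge A(1-r)^2$. Also, $g(s)=g(s^\circ-e)+4Ar\ge4Ar$. Therefore

$$\operatorname{Reg}(s)\ge A\max\{(1-r)^2,4r\}\ge4(3-2\sqrt2)A=A/\rho_Q .$$

(b) Write $(a,b)=\langle a,b\rangle/p$ and $\omega=1/\sqrt2$. Take a planted instance with small rational noise $\eta$ and large $D$, and put $D'=(1+\eta)D$. In this proof, the constants in $O(\eta)$ are absolute.

*Construction.* Call an index heavy if it occurs more than $2D'$ times in the second and third positions of the equations. Delete every equation with a heavy index in one of these positions. There are $n=2p$ agents, labelled $(i,\pm)$. Define

$$W_{i,\pm}(s)=\frac{\omega}{8D'p}\sum_{(i,j,k,y)}(s_j\pm ys_k)^2+\frac\eta p\Big(s_i\pm\frac1{4\eta}\Big)^2,$$

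where the sum is over the remaining equations with first index $i$. In these data, $\omega$ is rounded to a rational number within $\eta$ of it. Every agent has the lower endpoint $L=\frac12(s,s)-\sum_{i,\pm}W_{i,\pm}$. Agent $(i,\pm)$ has the upper endpoint $L+2nW_{i,\pm}\ge L$.

For a scenario $z$, put $v_i=z_{i,+}-z_{i,-}$ and $\sigma_i=z_{i,+}+z_{i,-}-1$. These pairs range over all values with $|v_i|+|\sigma_i|\le1$. Up to a constant, $F(s,z)=\frac12(s,Hs)-(v,s)$, where

$$(a,Hb)=(a,b)-\frac{\omega}{2D'p}\sum_{(i,j,k,y)}\big[\sigma_i(a_jb_j+a_kb_k)+yv_i(a_jb_k+a_kb_j)\big]-\frac{4\eta}p\sum_i\sigma_ia_ib_i .$$

Each row of $I-H$ has absolute sum at most $\omega+5\eta\le3/4$. Thus $H\succeq I/4$ and $\|H^{-1}v\|_\infty\le4$. In particular $L$ is strongly convex, so the instance is admissible.

*Concentration.* Put $r=(v,x)$ and $c=1-\omega(\sigma,\mathbf 1)$. We claim that, for large $D$ and with probability at least $0.9$, all scenarios and all $a,b\in[-1,1]^p$ satisfy

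$$(a,Hb)=c\,(a,b)-\omega r\,(a,x)(b,x)+O(\eta).\tag{4.7}$$

Before deletion, the averages of $\frac12\sigma_i(a_jb_j+a_kb_k)$ and $\frac12yv_i(a_jb_k+a_kb_j)$ over the equations have means $(\sigma,\mathbf 1)(a,b)$ and $(1-2\eta)r(a,x)(b,x)$. Each deviates by more than $\eta$ with probability at most $2e^{-\eta^2Dp/2}$. For large $D$, a union bound covers all $8^p$ triples of sign vectors, and multilinearity extends the estimates to the cubes.

By Chebyshev's inequality, the expected fraction of deleted equations is $O(1/(\eta^2D))$. For large $D$, this fraction is at most $\eta$ with probability at least $0.95$. This proves (4.7).

*Regret.* Let $\lambda=\|v\|_1/p$. Then

$$(v,v)\le\lambda,\qquad|r|\le\lambda\le c\le2-\lambda,\qquad c,\ c-\omega r\in[1-\omega,1+\omega].$$

Apply (4.7) with $b=H^{-1}v/4$, first for $a=x$ and then for $a=v$. This gives $(x,H^{-1}v)=r/(c-\omega r)+O(\eta)$ and

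$$(v,H^{-1}v)=\frac1c\Big((v,v)+\frac{\omega r^3}{c-\omega r}\Big)+O(\eta).\tag{4.8}$$

Set $\xi=2-\sqrt2$, so that $2\xi+\omega\xi^2=\sqrt2$. In this scenario, twice the regret of $\xi x$ is at most $E+O(\eta)$, where

$$E=\xi^2c-\sqrt2\,r+\frac1c\Big(\lambda+\frac{\omega r^3}{c-\omega r}\Big).$$

The bounds $\lambda\le c\le2-\lambda$ give $\xi^2c+\lambda/\min\{c,1\}\le\xi^2+1$. There are two cases.

- If $r\ge0$, then $r^3/c\le r$ and $\omega/(c-\omega r)\le1+\sqrt2$. Hence $E\le\xi^2+1+r\le\xi^2+2$.
- If $r<0$, the last parenthesis in $E$ is at most $\lambda-(\sqrt2-1)|r|^3$, which is nonnegative. Hence $E\le\xi^2+1+\sqrt2|r|-(\sqrt2-1)|r|^3$. This bound increases with $|r|\in[0,1]$, so again $E\le\xi^2+2$.

Thus $\mathrm{OPT}\le B+O(\eta)$, where $B=(\xi^2+2)/2=4-2\sqrt2$. In the scenario $v=x$, $\sigma=0$, equation (4.8) gives

$$\operatorname{Reg}(s)\ge\tfrac18(s,s)-(x,s)+A-O(\eta),\qquad A=\tfrac{2+\sqrt2}2=\rho_QB .$$

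Let $\Delta=(A-\alpha B)/3$. For small $\eta$, every $(\alpha,\Delta)$-solution satisfies

$$(x,s)\ge\tfrac18(s,s)+\Delta\ge\sqrt{\Delta/2}\,\sqrt{(s,s)},$$

and in particular $s\neq0$. An algorithm as in (b) would find such a point with probability at least $0.9\cdot\frac23>\frac12$, contrary to Hypothesis 1. ∎

## 5. Example

The mechanism of Lemma 4 can be checked by hand in one dimension. In (4.1), take $n=2$, $p=1$, $\beta=10$, $\ell=2/3$ and $K_1=K_2=[0,1]$. Then

$$G_{1,2}(s)=[1,1+\tau]\cdot\Big(\tfrac12(s\mp2/\tau)^2+\tfrac92\operatorname{dist}^2(s,[0,\tfrac23])\Big).$$

As $\tau\to0$, formula (2.2) gives

$$\operatorname{Reg}(s)\to\tfrac12s^2+\tfrac92\operatorname{dist}^2(s,[0,\tfrac23])+\max\{0.45-s,\ 0.05+s\}.$$

The only Pareto solution is $s=0$, with limiting regret $0.45$. The limiting minimum is $0.27$, attained at $s=0.2$. The ratio is $5/3=\rho(10)$. Here the improving direction is easy to find, whereas Theorems 2 and 3 hide it among the vertices of a high-dimensional cube.

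Some values of the threshold are listed below. For large $\kappa$, we have $2-\rho(\kappa)\sim\sqrt{2/\kappa}$.

| $\kappa$ | 1 | 2 | 3 | 5 | 10 | 45 |
|---|---|---|---|---|---|---|
| $\rho(\kappa)$ | 1 | 64/49 | 36/25 | 25/16 | 5/3 | 20/11 |

## 6. Conclusions

For smooth strongly convex interval costs, the Pareto solution with weight $1/2$ is reached at a linear rate and has regret ratio at most $\rho(\kappa)$. As the number of agents and the dimension both grow, no protocol with subexponential communication guarantees a smaller constant ratio. The same threshold holds for running time if $\mathrm{NP}\not\subseteq\mathrm{RQP}$. For quadratic costs, the computational threshold is $(3+2\sqrt2)/4$ under Hypothesis 1. We leave open whether the two computational lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.

## Appendix

### Proof of Theorem 1

Put $P=\mathcal P\otimes I_p$, so that $\|P\|\le2$. Let $\lambda$ be its smallest positive eigenvalue, or $\lambda=1$ if $n=1$. Write $\nabla\mathbf f(\mathbf s,z)$ for the stacked local gradients, and put $\bar{\mathbf s}=\mathbf 1\otimes s(\bar z\mathbf 1)$. The blocks of $\nabla\mathbf f(\bar{\mathbf s},\bar z\mathbf 1)$ sum to zero, so this vector equals $-P\bar{\mathbf t}$ for some $\bar{\mathbf t}$.

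Let $e=\mathbf s^k-\bar{\mathbf s}$, and let $y$ be the projection of $\mathbf t^k-\bar{\mathbf t}$ onto the range of $P$. One step of (3.2) reads

$$e^+=e-h(g+Py+d^k),\qquad y^+=y+hPe,$$

where

$$g=\nabla\mathbf f(\mathbf s^k,z^k)-\nabla\mathbf f(\bar{\mathbf s},z^k)+Pe,\qquad d^k=\nabla\mathbf f(\bar{\mathbf s},z^k)-\nabla\mathbf f(\bar{\mathbf s},\bar z\mathbf 1).$$

By Assumption 1, $z^k\to\bar z\mathbf 1$ geometrically, and hence $d^k\to0$ geometrically. With $b=\kappa+2$, we have $\langle g,e\rangle\ge\|e\|^2$ and $\|g\|\le b\|e\|$.

Set $c=1/(3b^2)$ and define

$$V=\|e\|^2+\|y\|^2+2c\langle e,Py\rangle,\qquad S=\|e\|^2+c\|Py\|^2 .$$

The quadratic form $V$ lies between $\frac23$ and $\frac43$ times $\|e\|^2+\|y\|^2$. Also, $S\ge\frac34c\lambda^2V$.

First omit $d^k$. The coefficient of $h$ in $V^+$ is then

$$-2\langle e,g\rangle-2c\langle g,Py\rangle-2c\|Py\|^2+2c\|Pe\|^2\le-S .$$

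The coefficient of $h^2$ is at most $\frac43(3b^2\|e\|^2+2\|Py\|^2)\le8b^2S$. Hence $V^+\le V-hS/2$. Restoring $d^k$ by the triangle inequality for the norm $\sqrt V$ gives

$$\sqrt{V^+}\le\Big(1-\frac{h\lambda^2}{8b^2}\Big)^{1/2}\sqrt V+h\|d^k\| .$$

This proves linear convergence.

Finally, $\nabla_sF(s^\circ,\bar z\mathbf 1)=(2\bar z-1)\nabla_sF(s^\circ,\mathbf 1)$. By (2.1),

$$\|s(\bar z\mathbf 1)-s^\circ\|\le|2\bar z-1|\sqrt{2\kappa\operatorname{Reg}(s^\circ)} .$$

The regret bound now follows from Lemma 3 and the Lipschitz continuity of $\sqrt{\operatorname{Reg}}$. ∎

### Proof of Theorem 2(c)

Let $\eta,\zeta\in(0,1)$, and put $r=\sqrt{\mathrm{OPT}}\le M$. Compute $\hat s$ within $\zeta$ of $s^\circ$ as in part (a). By (2.1), a minimizer $s^*$ of the regret is within $\sqrt2\,r$ of every $s(z)$, including $s^\circ$. Thus $s^*$ and all the points $s(z)$ lie within $3r+\zeta$ of $\hat s$.

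For each $j\ge0$ with $2^j\zeta\le8M$, take an $\eta2^j\zeta$-net of $\hat s+2^j\zeta\mathbb B$ with at most $(3/\eta)^p$ points. Let $\mathcal S$ be the union of these nets. Then $s^*$ and all $s(z)$ are within $d=2\eta(3r+\zeta)$ of $\mathcal S$.

Each agent posts $L_i(y)-L_i(0)$ and $R_i(y)-R_i(0)$ to accuracy $\zeta$ for all $y\in\mathcal S$. The subtracted constants do not affect the regret. Minimizing $F(\cdot,z)$ over $\mathcal S$ instead of $\mathbb R^p$ loses at most $\kappa d^2/2$. The regret of every point of $\mathcal S$ is therefore known to accuracy $2\zeta+\kappa d^2/2$. The point with the smallest estimate has regret at most

$$\big(r+d\sqrt{\kappa/2}\big)^2+4\zeta+\kappa d^2\le(1+O(\eta))\,\mathrm{OPT}+O(M\zeta).$$

Choose $\eta$ small in terms of $\alpha$ and $\kappa$, and choose $\zeta$ to be a small multiple of $\varepsilon/M$. Each posted value takes $O(\log(M/\varepsilon))$ bits, which gives the stated cost. ∎

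### Proof of Lemma 5

*Construction.* Assume $N\ge2$ and put $d=\lceil\log_2N\rceil$. Add variables that are forced to be zero, so that the variables are indexed by $\{0,1\}^d$. Let $q$ be the least power of $4$ with $q\ge2(d+2)^3/\delta^2$, and let $\mathbb F$ be the field with $q$ elements. Impose the following constraints on a function $g:\mathbb F^d\to\mathbb F$.

1. On any three points of an axis-parallel line, $g$ agrees with a polynomial of degree at most $1$ on that line.
2. On any $d+2$ points of a line, $g$ agrees with a polynomial of degree at most $d$ on that line.
3. At each point of $\{0,1\}^d$, the value of $g$ is Boolean, and each clause of $\varphi$ is satisfied.

Each constraint involves at most $d+2$ points. The solutions are exactly the multilinear extensions of the satisfying assignments of $\varphi$.

For every $T\subseteq\mathbb F^d$ with $|T|\le q$, introduce a nonnegative measure $\mu_T$ on the maps $T\to\mathbb F$ that satisfy all constraints contained in $T$. Require these measures to have consistent marginals and a common total mass of at most $1$. This is a linear system of size $q^{O(dq)}$, which is quasi-polynomial in $N$.

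Put $m_0=q^{d+1}$. Let $K_\varphi$ be the set of all vectors

$$Y_{x,\chi}=m_0^{-1/2}\sum_{a\in\mathbb F}\mu_x(a)\chi(a),$$

where $x\in\mathbb F^d$ and $\chi$ ranges over the additive characters of $\mathbb F$. These characters take the values $\pm1$. By Parseval's identity, $\|Y\|^2=\mathbb E_x\sum_a\mu_x(a)^2\le1$, where $x$ is uniform.

A solution $g^*$ gives the vector $u=(m_0^{-1/2}\chi(g^*(x)))_{x,\chi}$, and $[0,u]\subseteq K_\varphi$. It remains to prove the outer inclusions. By scaling, we may assume that the total mass is $1$.

For $\mu_x(a)>0$, let $\nu$ denote the local distributions conditioned on $g(x)=a$. They are defined and consistent on all sets of at most $d+2$ points, because $q\ge d+3$. Let $\hat g(y)$ be a most likely value under $\nu_y$, so that $\hat g(x)=a$. Put

$$e(x,a)=\mathbb E_y\big[1-\nu_y(\hat g(y))\big],\qquad e_0=\frac1{2(d+2)^2}.$$

Terms with $\mu_x(a)=0$ are omitted below.

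*Step 1: we show that*

$$\mathbb E_x\sum_a\mu_x(a)^2\,\frac{e(x,a)}{e_0}\le\frac d{qe_0}\le\delta^2.\tag{A1}$$

We have $1-\nu_y(\hat g(y))\le1-\sum_b\nu_y(b)^2$, and both sides vanish for $y=x$. For $y\ne x$, the quantity

$$\sum_a\mu_x(a)^2\Big(1-\sum_b\nu_y(b)^2\Big)$$

is the probability that two independent samples from the distribution on the line through $x$ and $y$ agree at $x$ and differ at $y$.

Choose the line first, then the two samples, and then the two distinct points. By constraint 2, the samples are polynomials of degree at most $d$. If they are distinct, they agree at $x$ with probability at most $d/q$. This proves (A1).

*Step 2: if $e(x,a)<e_0$, then $\hat g$ satisfies every constraint.*

Fix a point $y$ and distinct nonzero elements $c_1,\dots,c_{d+1}$ of $\mathbb F$. For a uniform direction $w\ne0$, each point $y+c_iw$ is uniform on $\mathbb F^d\setminus\{y\}$. Hence there is a direction $w$ such that, with $\nu$-probability at least $1-2(d+1)e(x,a)$, the functions $g$ and $\hat g$ agree at all these $d+1$ points.

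By constraint 2, these values determine $g(y)$. Therefore

$$\nu_y(\hat g(y))\ge1-2(d+1)e(x,a)>1-\frac1{d+2}\qquad\text{for every }y .$$

By a union bound, $g=\hat g$ with positive probability on the points of any given constraint. So $\hat g$ satisfies that constraint.

*Step 3: conclusion.* If $\varphi$ is unsatisfiable, Step 2 gives $e(x,a)\ge e_0$ for all $x$ and $a$. Then (A1) gives $\|Y\|\le\delta$.

Suppose that $g^*$ is the unique solution. Put $\lambda_x=\mu_x(g^*(x))$ and $\bar\lambda=\mathbb E_x\lambda_x\in[0,1]$. The variance of $\lambda_x$ equals $\mathbb E_{x,y}(\lambda_x-\lambda_y)_+^2$, so Parseval's identity gives

$$\|Y-\bar\lambda u\|^2=\mathbb E_x\sum_{a\ne g^*(x)}\mu_x(a)^2+\mathbb E_{x,y}(\lambda_x-\lambda_y)_+^2.\tag{A2}$$

For $a\ne g^*(x)$, Step 2 and the identity $\hat g(x)=a$ imply $e(x,a)\ge e_0$. For the second term of (A2), we claim that whenever $\lambda_x>0$,

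$$\mathbb E_y(\lambda_x-\lambda_y)_+^2\le\lambda_x^2\,\frac{e(x,g^*(x))}{e_0}.$$

This is immediate if $e(x,g^*(x))\ge e_0$. Otherwise $\hat g=g^*$ by Step 2. Since $\lambda_y\ge\lambda_x\nu_y(g^*(y))$, we then have $(\lambda_x-\lambda_y)_+^2\le\lambda_x^2\big(1-\nu_y(\hat g(y))\big)$. Averaging over $y$ proves the claim.

Thus (A2) is at most the left side of (A1), and $\|Y-\bar\lambda u\|\le\delta$. ∎
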